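# THE ROUND COMPLEXITY OF PRIVATE QUANTILE INFERENCE ON A GIVEN NETWORK

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We ask how many communication rounds a given peer-to-peer network needs before every node can infer a mixture quantile as accurately as a central server. The nodes have different distributions, records are locally private, and messages are short. We introduce a graph quantity $\Phi$, the meeting cost, which measures how far apart the poorly connected parts of the network lie at each scale of bandwidth. On every connected graph, $O(\Phi)$ rounds give each node the server's Gaussian limit and a valid confidence interval, with no spectral-gap or node-growth condition. We also prove a graph-specific lower bound for all protocols, private or not. The bounds match up to constants on every tree, on graphs of bounded treewidth or bounded diameter, on vertex-transitive graphs and on bounded-degree expanders. On an arbitrary graph they match up to the logarithm of its treewidth. Networks of equal size and diameter can have different complexities, and the optimal protocol moves privatized bits toward the bottlenecks before it starts to iterate.

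## 1 INTRODUCTION

The quantile of a mixture is not determined by the quantiles of its components. When each component is held by a different node, the nodes must discover together where their distribution functions should be evaluated. A short message describes a distribution function accurately only on a short interval, and the relevant interval depends on everyone else's data. Interaction is therefore unavoidable.

Inference for decentralized learning has mostly been developed for stochastic-gradient recursions (Gu & Chen, 2024). Under local differential privacy (LDP), Liu et al. (2023) treat one quantile stream by randomized response (Warner, 1965), and Cai et al. (2026) treat heterogeneous clients with a server. Our starting point is Anonymous (2027), who replace the server by gossip and recover its limit law at each node. With $K$ nodes and $T$ rounds, their theory assumes a uniform spectral gap and $K=o(T^{2\alpha-1-\beta})$, where $\alpha<1$ and each node processes order $T^{1+\beta}$ records. For $N$ records in total, this forces $T\gg\sqrt N$. It leaves open how much communication the problem itself requires, and what happens on slowly mixing graphs.

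Far fewer rounds suffice for homogeneous data with a server (Chen et al., 2019; Tan et al., 2022). Lower bounds are known for one-shot estimation (Salehkaleybar et al., 2021), non-adaptive private quantiles (Aamand et al., 2025) and second-order oracles (Arjevani et al., 2019). On networks, Kuhn et al. (2007) determine the cost of exact selection for a restricted class of algorithms on the worst graph of given diameter, and Haeupler et al. (2018) treat gossip on the complete graph. Graph-by-graph optimality has been studied for combinatorial problems (Haeupler et al., 2021) and for optimization (Tyurin, 2026). Here the whole range of possible answers is a doubly logarithmic factor wide, so any analysis that loses a logarithm is uninformative.

The main difficulty is that latency and bandwidth can be traded against each other. A well-connected region can ship a detailed summary of its data to its border once, and then answer queries from there. What matters is the distance between these borders, and the borders move as the required precision grows.

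This paper makes three contributions.

- We define the meeting cost $\Phi$ and give a one-pass LDP protocol that attains the server's limit law at every node of every connected graph in $O(\Phi)$ rounds.
- We prove a lower bound of the same form for every graph and every protocol. It holds even if each node knows its own distribution exactly.
- We show that the bounds match on broad classes of networks, and evaluate them explicitly.

The lower bound builds on three known ideas. These are pointer chasing (Nisan & Wigderson, 1993; see Assadi et al., 2019, for intersecting curves), cuts that block only short paths (Peleg & Rubinovich, 2000; Haeupler et al., 2021), and the counting argument of Babai et al. (2003) for simultaneous messages. The new step is a resampling argument that can be iterated while the cut and the parties change from scale to scale.

Section 2 sets up the model and the protocol, Section 3 states the theorems, Section 4 evaluates them on examples, and Section 5 discusses what remains open. All proofs are in Appendix A.

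## 2 METHODOLOGY

**Notation and definitions.** Let $\mathcal G$ be a connected undirected graph on $K\ge2$ nodes, with distance $d$ and diameter $D$. Write $\mathbb B(y,\varrho)$ for the closed ball of radius $\varrho$ about $y$. For an edge set $\Gamma$, let $d_\Gamma$ be the distance after $\Gamma$ is deleted. Nodes have weights $p_k$ summing to one, and $p(S)=\sum_{k\in S}p_k$.

**Problem formulation.** Node $k$ observes $n$ independent records with distribution function $F_k$, independently of the other nodes. Put $N=Kn$ and $F=\sum_kp_kF_k$. The target $Q^\star$ solves $F(Q^\star)=\tau$.

A protocol runs in $T$ synchronous rounds. In each round every node sends $B$ bits to each neighbor. Between rounds a node may process any number of fresh records, including none. The graph, the weights, the model constants and a random seed are common knowledge. After round $T$, each node $v$ outputs an estimate $\widehat Q_v$. Messages of a few scalars correspond to $B\asymp\log N$.

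**One-bit reports.** To report a record $X$ at threshold $q$, node $k$ releases a bit $s$. It equals $\mathbf 1\{X\le q\}$ with probability $r_k$ and is a fair coin otherwise. The laws of $s$ under any two records differ by a factor of at most $e^{\varepsilon_k}=(1+r_k)/(1-r_k)$, so the report is $\varepsilon_k$-LDP. The debiased report $\{s-(1-r_k)/2\}/r_k$ is bounded by $1/r_k$. It has mean $F_k(q)$ and variance $[r_k^{-2}-\{2F_k(q)-1\}^2]/4$.

**The meeting cost.** Given a horizon $h\ge D$ and an edge set $\Gamma$, the *reach* of a node set $S$ is $\{v:d_\Gamma(S,v)\le h\}$. It is the region to which data from $S$ can travel within $h$ rounds without using $\Gamma$.

**Definition 1 (Separated families).** *A $(g,h)$-family is a collection $\mathcal U$ of at least two pairwise disjoint connected node sets that, for a common $\Gamma$ with $|\Gamma|\le g$, are reaches of sets of weight at least $1/g$. We also admit the empty family. Put $e_{\mathcal U}(y)=\max_{U\in\mathcal U}d(y,U)$, with $e_\emptyset=0$.*

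Let $g_i=(DB)^{4^i}$, and let $\Lambda$ be the least $i\ge0$ with $g_i\ge N$.

**Definition 2 (Meeting cost).** *For $2\le m\le\infty$, let*

$$
\Phi_m=\min_{h\ge D}\Big\{h+\max_{\mathcal U_0,\dots,\mathcal U_\Lambda}\ \min_{y_0,\dots,y_\Lambda}\Big[\sum_{i=1}^{\Lambda}d(y_{i-1},y_i)+\sum_{i=0}^{\Lambda}e_{\mathcal U_i}(y_i)\Big]\Big\},\tag{1}
$$

*where $h$ is an integer, $\mathcal U_i$ ranges over $(g_i,h)$-families with at most $m$ members, and $y_i$ ranges over nodes. The meeting cost is $\Phi=\Phi_\infty$.*

In words, the data first migrate for $h$ rounds. A coordinator then follows a *tour* $y_0,\dots,y_\Lambda$ and, at scale $i$, must contact every member of $\mathcal U_i$. A constant tour shows that

$$
D\le\Phi_m\le\Phi\le D(\Lambda+2).\tag{2}
$$

**Decentralized implementation.** The protocol has three ingredients.

- A *$g$-table* samples $g^3$ nodes independently from $(p_k)$ for each $j=0,\dots,g$. Each sampled node reports one fresh record at threshold $j/g$, and $\widehat F(j/g)$ is the mean of the debiased reports.
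- A *$(g,h)$-hub* is a node set $H$ such that, for every $\Gamma$ with $|\Gamma|\le g$, the nodes with $d_\Gamma(\cdot,H)>5h$ have weight less than $1/g$.
- A *chord step* starts from an interval containing $Q^\star$. It interpolates linearly between estimates of $F$ at the endpoints, and returns a point of the interval at which this line is closest to $\tau$. The next interval comes from the error bound in Lemma 1.

Let $h$ attain the minimum in (1) for $m=\infty$. Let $I$ be the largest $i$ with $g_i\le N^{1/20}$. Let $i_0$ be the largest $i\le I$ for which alternative (a) of Lemma 3 holds with $g=g_i^6$. An index that does not exist is set to $-1$.

For $i_0<i\le I$, Lemma 3 supplies a $(g_{i+3},h)$-family $\mathcal U_{i+3}$. Here $I+3\le\Lambda$, because $g_{I+2}<N$ when $I\ge0$. Take all other families empty and choose an optimal tour. The same lemma shows that

$$
H_i=\mathbb B\big(y_{i+3},\,3e_{\mathcal U_{i+3}}(y_{i+3})\big)
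$$

is a $(g_i^6,h)$-hub.

**Algorithm 1** (Migrate, then iterate). Put $n_0=\lceil n^{4/5}\rceil$ and reserve $n_0$ records per node for tables.

1. Let $g=g_{i_0}$ if $i_0\ge0$, and $g=\lfloor\min\{\sqrt{DB},N^{1/20}\}\rfloor$ otherwise. Draw a $g$-table and set $q=g^{-1}\#\{j\ge1:\widehat F(j/g)\le\tau\}$.
2. For all $i_0<i\le I$ in parallel, draw a $g_i$-table and route its bits into $H_i$.
3. For $i=i_0+1,\dots,I$, pass $q$ to the center of $H_i$ and make three chord steps using the table stored there.
4. Make six chord steps over the whole network, using $n_0$ fresh reports per node and endpoint, averaged with weights $p_k$.
5. Estimate $F(q\pm N^{-1/5})$ in the same way, and let $\widehat f$ be the difference quotient.
6. Report the remaining $n'$ records of each node at $q$. Let $\bar s_k$ be the mean bit at node $k$, and $\widehat F(q)$ the weighted debiased mean. Broadcast

$$
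\widehat Q=q+\frac{\tau-\widehat F(q)}{\widehat f},\qquad
\widehat\sigma^2=\frac1{n'\widehat f^{\,2}}\sum_k\frac{p_k^2\,\bar s_k(1-\bar s_k)}{r_k^2}.
$$

## 3 THEORETICAL RESULTS

All limits are taken as $n\to\infty$. The graph, $K$, $B$ and the distributions may vary arbitrarily with $n$. Constants $c,C$ depend only on $\tau$ and on the constants in the following assumptions.

**Assumption 1 (Density regularity).** *The tuple $(F_k)$ belongs to the following class $\mathcal F$. On $[0,1]$, each $F_k$ has an $L_f$-Lipschitz density bounded by $f_+$, and the mixture density satisfies $f\ge f_-$. Moreover $Q^\star\in[1/4,3/4]$. Here $L_f>0$ and $0<f_-<\min\{f_+,2\tau,2(1-\tau)\}$.*

**Assumption 2 (Privacy and weights).** *For all $k$, $0<r_{\min}\le r_k\le r_{\max}<1$ and $0<b_1\le Kp_k\le b_2$.*

**Assumption 3 (Message length).** *$B\ge C_0\log N$ for a sufficiently large constant $C_0$.*

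The first two assumptions are essentially those of Anonymous (2027). The inequality for $f_-$ keeps the class from being degenerate. Nothing is assumed about mixing or about the size of $K$ relative to $n$. Our benchmark is the variance of the server recursion that synchronizes after every record (Cai et al., 2026):

$$
\sigma_N^2=\frac{1}{4nf(Q^\star)^2}\sum_kp_k^2\big[r_k^{-2}-\{2F_k(Q^\star)-1\}^2\big].
$$

**Theorem 1 (Server-level inference on every network).** *Under Assumptions 1–3, Algorithm 1 is $\varepsilon_k$-LDP for each record at node $k$ and, for large $N$, uses at most $C\Phi$ rounds. Every node obtains $(\widehat Q,\widehat\sigma)$, and*

$$
(\widehat Q-Q^\star)/\sigma_N\xrightarrow{d}N(0,1),\qquad \widehat\sigma/\sigma_N\xrightarrow{p}1.
$$

*Hence $[\widehat Q\pm z_{1-\varphi/2}\widehat\sigma]$ has asymptotic coverage $1-\varphi$.*

For the converse we ask for much less. Call a protocol *accurate* if $\mathbb P(|\widehat Q_v-Q^\star|\le N^{-1/4})>1/2$ for every node $v$ and every member of $\mathcal F$. Let $T^\star$ be the least number of rounds of an accurate protocol. In this definition privacy is not required, and node $k$ may even be told $F_k$. Theorem 1 holds along every sequence in $\mathcal F$, so $T^\star\le C\Phi$ for large $n$.

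**Theorem 2 (Lower bound on every network).** *Under Assumptions 1–3, for large $N$ and every integer $m\ge2$,*

$$
T^\star\ \ge\ \max\Big\{\frac D2,\ \frac{\Phi_m-D(C+\log_2m)}{3}\Big\}.
$$

*In particular, $T^\star\ge c\,\Phi_m/\log m$.*

The two theorems match whenever families of bounded size capture $\Phi$ up to a constant. To describe when this happens, write

$$
\Lambda_K=\log\Big(2+\frac{\log N}{\log(KB)}\Big).
$$

In a tree, let $\operatorname{core}(g)$ be the subtree formed by the edges whose two sides both have weight at least $1/g$. An empty core has diameter zero.

**Theorem 3 (Round complexity).** *Under Assumptions 1–3, the following hold for large $n$.*

*(i) On every graph, with $\operatorname{tw}$ denoting treewidth,*

$$
c\max\Big\{\frac{\Phi}{\log(2+\operatorname{tw})},\ \frac{\Phi}{D},\ D\Lambda_K\Big\}\le T^\star\le C\Phi.
$$

*Thus $T^\star\asymp\Phi$ if the treewidth or the diameter is bounded.*

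*(ii) On every tree,*

$$
T^\star\asymp\Phi\asymp D+\sum_{i=0}^{\Lambda}\operatorname{diam}\operatorname{core}(g_i).
$$

*(iii) We have $T^\star\asymp\Phi\asymp D\Lambda_K$ in each of the following cases, with constants that may depend on the constants of the case:*

- *$\mathcal G$ is vertex-transitive;*
- *$\mathcal G$ has bounded degree and carries a symmetric doubly stochastic matrix $W$ with $\|W-K^{-1}\mathbf 1\mathbf 1^\top\|_2\le\bar\rho<1$;*
- *$K\le(DB)^{a}$ for a constant $a$;*
- *$\log N\ge(\log K)^{1+a}$ for a constant $a>0$.*

**Remark (Privacy and efficiency).** Wherever $T^\star\asymp\Phi$, private inference with the server's exact variance takes the same order of rounds as non-private estimation to accuracy $N^{-1/4}$.

## 4 EXAMPLES

We report no simulations. The following values come from Theorem 3, with equal weights and $B\asymp\log N$. On a fixed graph the answer is $D\log\log N$. Table 1 treats growing networks with $n=K$, a regime excluded by the node-growth condition of Anonymous (2027).

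Table 1: Order of the necessary and sufficient number of rounds when $n=K$.

| Network | Diameter | Rounds |
|---|---|---|
| Star or complete graph | $1$ | $1$ |
| Two equal stars with adjacent centers | $1$ | $\log\log K$ |
| Bounded-degree expander or hypercube | $\log K$ | $\log K$ |
| Balanced binary tree | $\log K$ | $\log K$ |
| Two equal stars joined by a path of length $\log K$ | $\log K$ | $\log K\cdot\log\log K$ |
| Two-dimensional square torus | $\sqrt K$ | $\sqrt K$ |
| Cycle | $K$ | $K$ |

In the binary tree, $\operatorname{core}(g)$ has diameter $O(\log\min\{g,K\})$, so the sum in Theorem 3(ii) is dominated by its last terms. This tree has spectral gap $O(1/K)$ and is nevertheless as fast as an expander. For two stars, the connecting path belongs to every core and must be crossed at every scale.

## 5 CONCLUDING REMARKS

The communication cost of heterogeneous quantile inference is governed by the distances between bottlenecks across scales of bandwidth. The meeting cost is an upper bound on every network, and it is the true order on the classes in Theorem 3.

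We have not proved $T^\star\asymp\Phi$ for all graphs. The remaining case has many separated regions such that every small subfamily has a good meeting point but the whole family does not. By (2) and Theorem 3(i), the gap there is at most a factor of order $\log\log K$. The protocol also assumes a known, fixed graph and a shared seed, and we make no claim about the time needed to compute its hubs. Unknown and time-varying networks remain open.

## A TECHNICAL PROOFS

Throughout, $N$ is large. Since $\Lambda=O(\log\log N)$, we have $\Lambda+2\le B$, and (2) gives $\Phi\le DB=g_0$.

### A.1 Technical lemmas

**Lemma 1 (Chord step).** *Suppose $Q^\star$ lies in a subinterval of $[0,1]$ of length $\delta$, and both endpoint estimates have error at most $\epsilon$. Then the chord step returns $q$ with $|q-Q^\star|\le2(\epsilon+L_f\delta^2)/f_-$.*

*Proof.* On the interval, the line is within $\epsilon'=\epsilon+L_f\delta^2$ of $F$. It is therefore within $\epsilon'$ of $\tau$ at $Q^\star$, and hence also at $q$. Thus $|F(q)-\tau|\le2\epsilon'$. ∎

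**Lemma 2 (Clusters).** *For nonempty $\Gamma$, the nodes can be partitioned into at most $2|\Gamma|$ clusters, each lying within $d_\Gamma$-distance $D$ of a center.*

*Proof.* Assign each node to a nearest endpoint of an edge of $\Gamma$. A shortest path to that endpoint has length at most $D$ and uses no edge of $\Gamma$. ∎

**Lemma 3 (Connectivity or hubs).** *For $g\ge2$ and $h\ge D$, at least one of the following holds.*

*(a) For every $\Gamma$ with $|\Gamma|\le g/2$, there is a node $x$ such that the nodes with $d_\Gamma(\cdot,x)>5h$ have weight less than $1/g$.*

*(b) There is a $(3g^3,h)$-family $\mathcal U$ such that $\mathbb B(y,3e_{\mathcal U}(y))$ is a $(g,h)$-hub for every $y$.*

*Proof.* Suppose (a) fails for $\Gamma_0$, which is then nonempty. Let $S$ be a heaviest cluster for $\Gamma_0$. Let $S'$ consist of the nodes at $d_{\Gamma_0}$-distance more than $5h$ from its center. Both sets have weight at least $1/g$, and $d_{\Gamma_0}(S,S')>4h$.

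Let $P$ be the set of endpoints of $\Gamma_0$, so $|P|\le g$. For $x\in P$, let $\varrho_x$ be the least radius for which $\mathbb B(x,\varrho_x)$ is a hub. If $\varrho_x\ge1$, there are $\Gamma_x$ and $S_x$ with

$$
|\Gamma_x|\le g,\qquad p(S_x)\ge1/g,\qquad d_{\Gamma_x}\big(S_x,\mathbb B(x,\varrho_x-1)\big)>5h.\tag{3}
$$

Let $\Gamma$ be the union of $\Gamma_0$ and all $\Gamma_x$. It has at most $3g^2/2$ edges, and hence at most $3g^2$ clusters. Replace each of $S,S',S_x$ by its heaviest intersection with a cluster. Each set now has weight at least $1/(3g^3)$ and $d_\Gamma$-diameter at most $2D$. Its reach is connected, because it contains the paths from the set to the center of its cluster.

Among these sets, choose a maximal subcollection that contains $S,S'$ and has pairwise $d_\Gamma$-distances greater than $2h$. Their reaches form a $(3g^3,h)$-family $\mathcal U$.

If $\varrho_x\ge1$, some chosen set is within $d_\Gamma$-distance $2h$ of $S_x$. Its whole reach is then within $d_\Gamma$-distance $h+2D+2h\le5h$ of $S_x$. By (3), that reach misses $\mathbb B(x,\varrho_x-1)$. Therefore $\varrho_x\le e_{\mathcal U}(x)$ for all $x\in P$.

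Now fix any $y$, and take shortest paths from $y$ to the reaches of $S$ and $S'$. One of them uses an edge of $\Gamma_0$, since otherwise $d_{\Gamma_0}(S,S')\le2h+2D\le4h$. So some $x\in P$ has $d(x,y)\le e_{\mathcal U}(y)$. Then $\varrho_x\le e_{\mathcal U}(x)\le2e_{\mathcal U}(y)$. The ball $\mathbb B(y,3e_{\mathcal U}(y))$ contains the hub $\mathbb B(x,\varrho_x)$ and is therefore a hub. ∎

### A.2 Proof of Theorem 1

Each record enters at most one report, at a threshold determined by the seed and earlier reports. All else is post-processing, which proves privacy. Unless stated otherwise, real numbers are rounded to multiples of $N^{-4}$. This uses $O(\log N)$ bits and has a negligible effect below. If one of the exceptional events below occurs, the nodes keep to the schedule and may output anything.

**Step 1: tables.** By Hoeffding's inequality, a $g$-table has error at most $1/g$ at all grid points, except with probability $2(g+1)e^{-cg}$. These probabilities sum to $o(1)$ over the tables used.

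A $g$-table has at most $2g^4$ reports, so all tables together have at most $6N^{1/5}$. If $K<\sqrt N$, this is less than $n_0$. Otherwise, with probability $1-O(N^{2/5}/K)$, no node is sampled twice. The reserved records therefore suffice.

**Step 2: line 1 takes $O(h)$ rounds.** If $i_0=-1$, round the debiased reports to multiples of $1/g$. The $g+1$ sums occupy $O(g\log g)=O(DB)$ bits. They can be pipelined up a breadth-first tree in $O(D)$ rounds.

If $i_0\ge0$, treat the grid points in order. Let $\Gamma$ be the set of edges assigned to earlier grid points, and take the node $x$ given by Lemma 3(a) with parameter $g^6$. Join the current sampled nodes to $x$ by a shortest-path tree avoiding $\Gamma$, of depth at most $5h$. At all times

$$
|\Gamma|\le2g^4\cdot5h\le10g^5\le g^6/2.\tag{4}
$$

The current samples are independent of $\Gamma$, so each fails to connect with probability less than $g^{-6}$. The total failure probability is at most $2g^{-2}$. The trees are edge-disjoint and determined by the seed, so all sums are computed in parallel in $5h$ rounds. One network-wide sum then gives the count in line 1.

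In both cases, every grid point farther than $C/g$ from $Q^\star$ is classified correctly. Hence $|q-Q^\star|\le C/g$.

**Step 3: line 2 takes $5h$ rounds.** For each $i$, treat the reports of the $g_i$-table in order. Give each a path of length at most $5h$ into $H_i$ that avoids the earlier paths of the same table. By (4) and the hub property, all paths exist except with probability $2g_i^{-2}$, and these probabilities sum to $o(1)$. Each table sends at most one bit along an edge, and there are at most $B$ tables. They can therefore travel simultaneously.

**Step 4: line 3 takes $O(\Phi)$ rounds.** A chord step broadcasts two grid indices in the ball $H_i$ and collects two sums. It takes at most $6e_{\mathcal U_{i+3}}(y_{i+3})$ rounds. Passing $q$ between hubs follows the tour, after an initial trip of length at most $D$. By (1), the total is $O(\Phi)$.

Enlarging the current interval to grid points and applying Lemma 1 turns an error bound $\delta$ into $C_1(\delta^2+1/g_i)$. From $\delta\le Cg_i^{-1/4}$, three steps give $\delta\le2C_1/g_i=2C_1g_{i+1}^{-1/4}$. This closes the induction over $i$.

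If $I\ge0$, then $g_I>N^{1/80}$. If $I=-1$, line 1 already has $g\ge\lfloor N^{1/40}\rfloor$. So the error after line 3 is at most $CN^{-1/80}$.

**Step 5: inference.** Lines 4–6 need a bounded number of network-wide sums and broadcasts, hence $O(D)$ rounds. Since $Kn_0\ge N^{4/5}$, each estimate of $F$ in lines 4–5 has conditional variance $O(N^{-4/5})$. Lemma 1, applied six times with $\epsilon=N^{-2/5}\log N$, gives $q-Q^\star=O_p(N^{-2/5}\log N)$. Also $\widehat f-f(Q^\star)=O_p(N^{-1/5})$. Taylor's formula yields

$$
\widehat Q-Q^\star=-\{\widehat F(q)-F(q)\}/\widehat f+O_p(N^{-3/5}\log N).
$$

We have $n'=n-O(n_0)\sim n$. Given $q$, the difference $\widehat F(q)-F(q)$ is a sum of independent centered terms bounded by $C/N$. Its variance is $\{1+o_p(1)\}f(Q^\star)^2\sigma_N^2$, and $\sigma_N^2\asymp1/N$. The Berry–Esseen inequality and Slutsky's lemma give the normal limit.

Finally, given $q$, each $\bar s_k$ is within $n'^{-1/2}$ of its mean in $L_1$. Summing with weights $p_k^2/r_k^2$ gives $\widehat\sigma^2/\sigma_N^2\to1$ in probability. ∎

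### A.3 Proof of Theorem 2

Fix an accurate protocol with $T$ rounds. Generate the records by applying $F_k^{-1}$ to uniform variables. Call these variables, together with all protocol randomness, the *coins*. Given the coins, the protocol is deterministic, and the initial state of node $k$ depends only on $F_k$.

Choose $f_0$ strictly between $f_-$ and $\min\{f_+,2\tau,2(1-\tau)\}$. Let $F_0$ be a distribution function equal to $\tau+f_0(x-1/2)$ on $[0,1]$.

**Step 1: the diameter bound.** Take two nodes at distance $D$. Every node is at distance at least $D/2$ from one of them. So one of them, $v$, has weight at least $1/2$ at distance at least $D/2$. Give these far nodes the distribution $F_0$ plus a small multiple of a fixed smooth bump, and give the others $F_0$. Three different multiples produce quantiles separated by a constant. If $T<D/2$, the law of $\widehat Q_v$ is the same in all three cases, which contradicts accuracy.

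**Step 2: reduction to arrival times.** We may assume $T\le DB$, since otherwise $T\ge\Phi$. Put $h=\max\{T,D\}$, and fix any families admissible in (1) for $\Phi_m$.

Discard the last $s_0=\lceil\log_2m\rceil+C_2$ scales, where the integer constant $C_2$ is chosen in Step 6. Also discard all scales with an empty family. Number the remaining scales $\ell=0,\dots,R$ and call them *levels*. Level $\ell$ has:

- a parameter $\gamma_\ell$, equal to one of the $g_i$, with $\gamma_{\ell+1}\ge\gamma_\ell^4$;
- an edge set $\Gamma_\ell$ with $|\Gamma_\ell|\le\gamma_\ell$;
- sets $S_{\ell,j}$ of weight at least $1/\gamma_\ell$ with disjoint reaches $U_{\ell,j}$, for $j\le m_\ell$, where $2\le m_\ell\le m$.

Define $t_0\equiv0$ and

$$
t_{\ell+1}(v)=\max_{j\le m_\ell}\ \min_{u\in U_{\ell,j}}\{t_\ell(u)+d(u,v)\}.\tag{5}
$$

Each $t_\ell$ is 1-Lipschitz on the graph. Steps 3–6 prove that

$$
T\ge t_{R+1}(v)\quad\text{for every node }v.\tag{6}
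$$

Assuming (6), build a tour backward from any node $y_R$. Given $y_\ell$, use (5) to choose $y_{\ell-1}$ in the level-$\ell$ reach farthest from $y_\ell$ so that

$$
d(y_{\ell-1},y_\ell)\le t_{\ell+1}(y_\ell)-t_\ell(y_{\ell-1}).
$$

Then $\max_jd(y_\ell,U_{\ell,j})\le d(y_{\ell-1},y_\ell)$. The sum telescopes, so this tour costs at most $2T$. Staying in place on the discarded scales adds at most $s_0D$, which is the whole cost if no level remains. Therefore $\Phi_m\le3T+(s_0+1)D$, as claimed.

**Step 3: the prior.** Set

$$
\eta=\frac1{16(R+1)},\qquad\lambda=\frac m\eta,\qquad \beta_\ell=2\gamma_{\ell+1}^3,\qquad M_\ell=\frac{3m\beta_\ell}{\eta}.
$$

For a small constant $c_1$, define widths and amplitudes by $a_0=1/8$ and

$$
A_\ell=c_1\eta^3a_\ell^2,\qquad a_{\ell+1}=\frac{\eta A_\ell}{2\lambda(1+f_+)\gamma_\ell M_\ell^{m}}.\tag{7}
$$

Take a smooth $\psi:[0,1]\to[0,1]$ that vanishes near the endpoints and equals one on $[\eta,1-\eta]$, with $|\psi'|\le C/\eta$ and $|\psi''|\le C/\eta^2$. At level $\ell$, tile the line by cells of width $a_\ell$, with an independent uniform offset. From now on the offsets count among the coins. For each cell $J\subset[0,1]$, let $\psi_J$ be $\psi$ rescaled to $J$.

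Draw independent coefficients $\xi_{\ell,j,J}$, uniform on $[0,1]$, and put

$$
F_k=F_0+\sum_{\ell=0}^R\sum_{j=1}^{m_\ell}\mathbf 1\{k\in S_{\ell,j}\}\frac{A_\ell}{\gamma_\ell\,p(S_{\ell,j})}\sum_J\xi_{\ell,j,J}\psi_J.
$$

Each level changes $F_k$ by at most $A_\ell$, and its first two derivatives by at most $Cc_1\eta$. For small $c_1$, this tuple and all its truncations in $\ell$ belong to $\mathcal F$.

Let $F^{(\ell)}$ be the mixture using levels up to $\ell$, and let $\theta_\ell$ be its $\tau$-quantile. Thus $\theta_{-1}=1/2$ and $\theta_R=Q^\star$. Let $J_\ell$ be the level-$\ell$ cell containing $\theta_{\ell-1}$, and put $\zeta_{\ell,j}=\xi_{\ell,j,J_\ell}$.

Call level $\ell$ *centered* if $\theta_{\ell-1}$ is at least $2\eta a_\ell$ from the ends of $J_\ell$. Because the offset is uniform, this has probability $1-4\eta$. We also have $|\theta_\ell-\theta_{\ell-1}|\le A_\ell/f_-\le\eta a_\ell$. So at a centered level $\psi_{J_\ell}(\theta_\ell)=1$, and

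$$
F^{(\ell-1)}(\theta_\ell)=\tau-\frac{A_\ell}{\gamma_\ell}\sum_j\zeta_{\ell,j}.\tag{8}
$$

**Step 4: locality.** Let $Z_\ell$ list the messages that each node $u$ sends across $\Gamma_\ell$ in rounds up to $\min\{t_\ell(u),T\}$. It has at most $2\gamma_\ell BT\le2\gamma_\ell^3$ bits. Let $Y_j=(\xi_{\ell,j,J})_J$.

**Lemma 4.** *Fix the coins and the coefficients of all levels other than $\ell$.*

*(i) Given $Z_\ell$, the arrays $Y_1,\dots,Y_{m_\ell}$ are independent.*

*(ii) For each $v$ there is an index $j(v)$ such that the state of $v$ after any round $s\le T$ with $s<t_{\ell+1}(v)$ is a function of $Z_\ell$ and $(Y_j)_{j\ne j(v)}$.*

*Proof.* Fix a value $z$, and run the protocol with the messages in $Z_\ell$ overwritten by $z$. By induction on rounds, $Z_\ell=z$ holds exactly when every overwritten message equals the one its sender computes in this run. In that case the run is the true one.

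In the overwritten run, the state of $v$ after round $s$ can depend on $Y_j$ only through a chain of messages from $S_{\ell,j}$, none of them overwritten. If the chain avoids $\Gamma_\ell$, then $v\in U_{\ell,j}$, since $s\le h$. Otherwise its first message across $\Gamma_\ell$ is sent by some $u\in U_{\ell,j}$ after round $t_\ell(u)$. In that case

$$
s\ge t_\ell(u)+d(u,v)\ge t_\ell(v).\tag{9}
$$

An overwritten message is computed from a state with $s<t_\ell(v)$. Since the reaches are disjoint, it depends on at most one $Y_j$. So $\{Z_\ell=z\}$ is a product set, which proves (i).

For (ii), choose a maximizer $j(v)$ in (5) with $v\notin U_{\ell,j(v)}$. This is possible: every inner minimum is at least $t_\ell(v)$, with equality if $v\in U_{\ell,j}$, and $m_\ell\ge2$. For $s<t_{\ell+1}(v)$, this choice and (9) exclude both kinds of chain. ∎

Let $\mathcal H_\ell$ be generated by the coins, the coefficients of all levels other than $\ell$, and $Z_\ell$. As $Z_\ell$ takes finitely many values, $\zeta_{\ell,j}$ has a conditional density given $\mathcal H_\ell$. Let $O_{\ell,j}$ be the set where this density exceeds $\lambda$. It has Lebesgue measure at most $1/\lambda$. Define

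$$
E_\ell=\{\zeta_{\ell,j}\notin O_{\ell,j}\text{ for all }j\}.
$$

Since $Z_0$ is empty, $\mathbb P(E_0)=1$.

**Step 5: resampling.**

**Lemma 5.** *For $\ell<R$, $\mathbb P(E_\ell\setminus E_{\ell+1})\le8\eta$.*

*Proof.* Condition on the coins and on all levels other than $\ell$ and $\ell+1$. At a cost of $4\eta$, assume that level $\ell$ is centered. Write $\Xi$ for the array of level-$(\ell+1)$ coefficients, and abbreviate $\mu=m_\ell$, $M=M_\ell$ and $\beta=\beta_\ell$.

Draw $(\Xi,Z_\ell)$ from its true law. Given this pair, draw $M$ copies of each $Y_j$ from its conditional law, all independently. A vector $\alpha\in[M]^\mu$ selects one copy of each $Y_j$ and so defines a run of the protocol. By Lemma 4(i), every such run has the true law, and all of them share the same $Z_\ell$. We mark quantities in run $\alpha$ by a superscript.

Call a copy of $Y_j$ *good* if its coefficient at $J_\ell$ avoids $O_{\ell,j}$. Call $\alpha$ good if all its copies are good, which is the event $E_\ell^\alpha$. Call $\alpha$ *isolated* if it is good and no other good vector has the same cell $J_{\ell+1}^\alpha$.

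*Good vectors are usually isolated.* By (8), if $\alpha\ne\alpha'$ have the same cell, then

$$
\Big|\sum_j\zeta^\alpha_{\ell,j}-\sum_j\zeta^{\alpha'}_{\ell,j}\Big|\le f_+\gamma_\ell a_{\ell+1}/A_\ell.
$$

Take a copy used by $\alpha'$ but not by $\alpha$. Condition on $\Xi$, $Z_\ell$ and all other copies. On its good set, the coefficient of this copy has density at most $\lambda$. By (7), the probability that it is good and satisfies the display is at most $\eta M^{-m}$. A union bound over $\alpha'$ gives

$$
\mathbb P(\alpha\text{ is good but not isolated})\le\eta.\tag{10}
$$

*All runs together reveal little about $\Xi$.* Let $\mathcal W$ consist of all copies, one goodness bit per copy, and all transcripts $Z^\alpha_{\ell+1}$. We measure mutual information in nats.

The copies are conditionally independent given $(\Xi,Z_\ell)$, and each satisfies

$$
I(Y_j;\Xi,Z_\ell)=I(Y_j;Z_\ell\mid\Xi)\le\beta.
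$$

Together they therefore carry information at most $\mu M\beta$ about $\Xi$. By Lemma 4(ii), a message sent by $v$ in $Z^\alpha_{\ell+1}$ does not depend on the coordinate $\alpha_{j(v)}$. So all $M^\mu$ transcripts are described by $\beta M^{\mu-1}$ bits. As $\mu\ge2$,

$$
I(\Xi;\mathcal W)\le\mu M\beta+\mu M+\beta M^{\mu-1}\le3m\beta M^{\mu-1}=\eta M^\mu.\tag{11}
$$

*Few isolated vectors fail.* Let $\mathcal N$ count the isolated $\alpha$ for which $E^\alpha_{\ell+1}$ fails. The set of isolated vectors, their cells, and the sets $O^\alpha_{\ell+1,j}$ are all functions of $\mathcal W$, and the cells are distinct.

Suppose $\Xi$ were independent of $\mathcal W$. Then, given $\mathcal W$, the count $\mathcal N$ would be a sum of at most $M^\mu$ independent indicators, each with mean at most $m/\lambda=\eta$. Apply the entropy inequality

$$
\mathbb E_P\mathcal N\le \mathrm{KL}(P\|P')+\log\mathbb E_{P'}e^{\mathcal N}
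$$

with $P$ the joint law of $(\Xi,\mathcal W)$ and $P'$ the product of its marginals. By (11),

$$
\mathbb E\mathcal N\le\eta M^\mu+(e-1)\eta M^\mu\le3\eta M^\mu.
$$

Every run has the true law. Averaging over $\alpha$ and using (10) bounds the conditional probability of $E_\ell\setminus E_{\ell+1}$ by $4\eta$. ∎

**Step 6: conclusion.** Suppose $T<t_{R+1}(v)$, and set

$$
\epsilon=\frac{\eta A_R}{2\lambda(1+f_+)\gamma_R}.
$$

Condition on $\mathcal H_R$ and on the level-$R$ arrays other than $Y_{j(v)}$. By Lemma 4, this fixes $\widehat Q_v$ and leaves the conditional density of $\zeta_{R,j(v)}$ unchanged. If level $R$ is centered, (8) shows that $|\widehat Q_v-Q^\star|\le\epsilon$ confines $\zeta_{R,j(v)}$ to an interval of length at most $\eta/\lambda$. The part of that interval outside $O_{R,j(v)}$ has conditional probability at most $\eta$. With Lemma 5,

$$
\mathbb P(|\widehat Q_v-Q^\star|\le\epsilon)\le8R\eta+4\eta+\eta\le1/2.\tag{12}
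$$

It remains to bound $\epsilon$. Since $R+1\le B\le\gamma_0$, equation (7) gives

$$
\log(1/a_{\ell+1})\le2\log(1/a_\ell)+Cm^2\log\gamma_{\ell+1}.
$$

Because $\gamma_{\ell+1}\ge\gamma_\ell^4$, induction yields $\log(1/a_\ell)\le2Cm^2\log\gamma_\ell$. Thus $\epsilon\ge\gamma_R^{-C'm^2}$.

A level remains only if $\Lambda\ge s_0\ge1$. Then $g_\Lambda<N^4$, so $\log\gamma_R\le4^{1-s_0}\log N$. Choosing $C_2$ with $4^{C_2}\ge16C'$ gives $\epsilon\ge N^{-1/4}$. The prior is supported on $\mathcal F$, so (12) contradicts accuracy. This proves (6) and the theorem. ∎

### A.4 Proof of Theorem 3

**Part (i).** The upper bound is Theorem 1. We derive the three lower bounds from Theorem 2.

*Treewidth.* Let $w=\operatorname{tw}$, and let $\mathcal U$ be a nonempty family. Start from $\mathcal U'=\emptyset$. While some node $x_s$ has $e_s:=e_{\mathcal U}(x_s)>5e_{\mathcal U'}(x_s)$, add to $\mathcal U'$ a member $U_s$ farthest from $x_s$. Since $e_{\mathcal U}\ge1$ everywhere, the process makes at least two steps.

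The ball $\mathbb B_s=\mathbb B(x_s,e_s/5)$ meets $U_1,\dots,U_{s-1}$. These balls are pairwise disjoint. Indeed, suppose $s<s'$ and the two balls meet. Then $d(x_s,x_{s'})\le(e_s+e_{s'})/5$. As $e_{\mathcal U}$ is 1-Lipschitz, $e_{s'}\le3e_s/2$. This gives the contradiction

$$
e_s=d(x_s,U_s)\le(e_s+2e_{s'})/5\le4e_s/5.
$$

Suppose the process made $2w+4$ steps. The sets $U_s\cup\mathbb B_{s'}$ with $s\le w+2<s'\le2w+4$ are connected and pairwise intersecting. By the Helly property of subtrees, one bag of an optimal tree decomposition meets all of them. But a bag has at most $w+1$ nodes, so it misses some $U_s$ and some $\mathbb B_{s'}$, a contradiction.

Hence the process stops with $|\mathcal U'|\le2w+3$ and $e_{\mathcal U}\le5e_{\mathcal U'}$. This proves $\Phi\le5\Phi_{2w+3}$.

*Diameter.* Any two members of $\mathcal U$ form a family $\mathcal U'$ with $e_{\mathcal U'}\ge1\ge e_{\mathcal U}/D$. Thus $\Phi\le D\Phi_2$.

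*The term $D\Lambda_K$.* If $g_i\ge CKB$, delete all edges at two nodes at distance $D$. The two singletons form a $(g_i,h)$-family for every $h$, with $e_{\mathcal U}\ge D/2$ everywhere. At least $\log_4\{\log N/\log(KB)\}-C$ scales qualify. Together with $\Phi_2\ge D$, this gives $\Phi_2\ge cD\Lambda_K$.

**Part (ii).** Trees have treewidth one, so $T^\star\asymp\Phi$. If $\operatorname{core}(g_i)$ is nonempty, delete the first and last edges of a longest path in it. The two outer sides form a $(g_i,h)$-family with $e_{\mathcal U}\ge\frac12\operatorname{diam}\operatorname{core}(g_i)$. This gives the lower bound on $\Phi$.

For the upper bound, take $h=D$. Keep the tour at a weighted centroid $z$, that is, a node whose removal leaves components of weight at most $1/2$. Deleting at most $g_i$ edges leaves at most $g_i+1$ components. Hence every member of a $(g_i,D)$-family contains a whole component of weight at least $1/\{g_i(g_i+1)\}\ge1/g_{i+1}$. The path from $z$ to this component lies in $\operatorname{core}(g_{i+1})$. So $e_{\mathcal U_i}(z)\le\operatorname{diam}\operatorname{core}(g_{i+1})$, and shifting the index costs at most $D$.

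**Part (iii).** By part (i), it suffices to show $\Phi\le CD\Lambda_K$.

In the last two cases this follows from (2), because $\Lambda\le C\Lambda_K$. That inequality is immediate if $K\le(DB)^a$ or $K\le B$. If $K>B$ and $\log N\ge(\log K)^{1+a}$, it holds because $\Lambda_K\ge c\log\log N$.

In the first two cases, a uniformly random pair of nodes can be joined by a random walk of length at most $h=O(D)$ that visits any given node with probability at most $CD/K$.

- On a vertex-transitive graph, use a uniformly chosen shortest path. By symmetry, each node is visited with probability at most $(D+1)/K$.
- In the second case, choose $t=O(\log K)$ so that all entries of $W^t$ are at least $1/(2K)$. Bounded degree gives $t=O(D)$. Use the $W$-walk of length $t$ conditioned on its endpoints. Its law is at most twice that of the stationary walk, so each node is visited with probability at most $2(t+1)/K$.

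Suppose a nonempty $(g_i,h)$-family exists. Every such walk between two of its underlying sets must use $\Gamma$, and each of these sets has at least $K/(b_2g_i)$ nodes. Therefore $(b_2g_i)^{-2}\le Cg_iD/K$. Since also $g_i\ge DB$, we obtain $g_i^4\ge cKB$. Only $O(\Lambda_K)$ scales $i\le\Lambda$ satisfy this, and a constant tour pays at most $D$ on each. ∎

## B RELATION TO EXISTING INFERENTIAL FRAMEWORKS

| Work | Network | Rounds | Lower bound on rounds |
|---|---|---|---|
| Cai et al. (2026) | Server | Polynomial in $N$ | None |
| Anonymous (2027) | Uniform spectral gap, restricted $K$ | $\gg\sqrt N$ | None |
| This paper | Any known connected graph, any $K$ | $O(\Phi)$, at most $O(D\log\log N)$ | All protocols; matching as in Theorem 3 |
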